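\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{cite}

\def\bfx{{\mathbf{x}}}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}

\begin{document}

\title{\LARGE\textbf{A Short Proof of Correct Convergence\\ of Min-Sum Loopy Belief Propagation\\ for One-Run Boundaries}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Reyes and Neuhoff showed that on an $N\times N$ block with a one-run boundary, Min-Sum Loopy Belief Propagation (LBP) converges in $2N$ iterations and returns the exact local solution at every site. This work gives a short, self-contained proof. One growth process, two-neighbor bootstrap percolation with a site left out, yields both the convergence and the correctness, so that neither the MAP configurations nor the local solutions need to be computed. The proof gives the bound $2N-1$.
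\end{abstract}

\section{Introduction}\label{sec:introduction}

This paper gives a short proof of a theorem of Wang, Reyes and Neuhoff \cite{wang2017} on Loopy Belief Propagation (LBP) for the interpolation of a square block in a uniform Ising model. Each site is black ($+1$) or white ($-1$), and an edge joining different colors is an \emph{odd bond}. Given the colors $\bfx_{\partial B}$ around a block $B$, a MAP interpolation is a coloring $\bfx_B$ that minimizes
\[
O(\bfx_B,\bfx_{\partial B}) := \text{the number of odd bonds with an endpoint in } B.
\]
For $i\in B$ and $\sigma=\pm1$, set
\[
O_i^*(\sigma) := \min_{\bfx_B:\,x_i=\sigma} O(\bfx_B,\bfx_{\partial B}),
\qquad
o_i^* := O_i^*(-1)-O_i^*(1).
\]
The number $o_i^*$ is the \emph{local solution} at $i$, and it is what Min-Sum LBP tries to compute. The algorithm is exact on trees \cite{pearl1988}. On graphs with cycles it can fail even for attractive binary models, unless a special schedule and damping are used \cite{tarlow2011}. The theorem of \cite{wang2017}, which confirmed experiments of Reyes \cite{reyes2011}, says that if the black boundary sites form a single run, then the plain algorithm is exact on an $N\times N$ block after $2N$ iterations.

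The proof in \cite{wang2017}, the only one we know of, evaluates the two sides separately. It derives the local solutions from the classification of MAP configurations in \cite{reyes2011,reyes2014}. It finds the limiting messages by forward and backward convergence lemmas. It then compares the two, region by region, in three cases that depend on the position of the run.

The proof below needs neither the classification nor the comparison. It rests on the fact that two neighbors of color $\sigma$ are enough for two purposes: two inputs equal to $\sigma$ force an outgoing message to be $\sigma$, and a site with two neighbors of color $\sigma$ can be given that color at no cost. We therefore leave out a site $i$ and let each color spread from the boundary to any site that it touches twice. A pigeonhole argument shows that every neighbor of $i$ is reached. This fixes the messages to $i$, and flipping $i$ shows that they add up to $o_i^*$.

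Several ingredients are borrowed. The spreading rule is the bootstrap percolation of Chalupa, Leath and Reich \cite{chalupa1979}, a familiar tool for zero-temperature Ising dynamics \cite{fontes2002}. Lemma \ref{lem:recolor} is a version of the folklore perimeter argument for that process; see \cite{bollobas2006}. Min-sum messages that are frozen regardless of initialization are studied in \cite{perugini2017}. Within Lemma \ref{lem:arcs}, the filling of a quadrant and the final step are the counterparts of forward and backward convergence in \cite{wang2017}. What we add is the pigeonhole argument and the use of the same growth process to prove correctness. No cited result is used in the proofs.

Section \ref{sec:background} fixes the setting, and Section \ref{sec:local} states the theorem. Section \ref{sec:growth} establishes three properties of the growth process, from which Section \ref{sec:proof} deduces the theorem.

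\section{Background and Problem Formulation}\label{sec:background}

\subsection{Grid graphs and one-run boundaries}

Let $N\ge1$, and let $G$ be the grid graph on $V=\{0,\dots,N+1\}^2$ with horizontal and vertical edges. Write $\partial i$ for the set of neighbors of a site $i$. The block is $B=\{1,\dots,N\}^2$, and its boundary $\partial B=V\setminus B$ is a cycle. Fix a boundary configuration $\bfx_{\partial B}$, and let $R^\sigma$ be the set of boundary sites of color $\sigma$.

\begin{definition}[\textbf{One-run boundary}]
The configuration $\bfx_{\partial B}$ is \emph{one-run} if $R^{+1}$ is connected. In that case at most two edges of the cycle $\partial B$ are odd bonds.
\end{definition}

\subsection{Belief Propagation}

Min-Sum LBP sends messages in both directions along each edge that has an endpoint in $B$. The message from $j$ to $i$ at time $n\ge0$ is a function of $z=\pm1$. If $j\in\partial B$, it is $M^n_{j\to i}(z):=\mathbb{I}_{(z\ne x_j)}$ for all $n$. If $j\in B$, then $M^0_{j\to i}(z):=0$ and, for $n\ge1$,
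\[
M^n_{j\to i}(z) := \min_{y=\pm1}\Big\{\mathbb{I}_{(z\ne y)}+\sum_{k\in\partial j\setminus i}M^{n-1}_{k\to j}(y)\Big\}.
\]

\section{Difference messages and local solutions}\label{sec:local}

The \emph{difference messages}, and the resulting \emph{estimates} of the local solutions at sites $i\in B$, are
\[
m^n_{j\to i}:=M^n_{j\to i}(-1)-M^n_{j\to i}(1),
\qquad
\hat o^n_i:=\sum_{j\in\partial i}m^n_{j\to i}.
\]
Thus $m^n_{j\to i}=x_j$ for $j\in\partial B$, and $m^0_{j\to i}=0$ for $j\in B$. We include the short derivation of their recursion, which is Lemma 3 of \cite{wang2017}.

\begin{lemma}[\textbf{Majority rule}]\label{lem:majority}
For $j\in B$ and $n\ge1$,
\[
m^n_{j\to i}=\sign\sum_{k\in\partial j\setminus i}m^{n-1}_{k\to j},
\]
where $\sign 0=0$. In particular, if two of the three summands equal $\sigma=\pm1$, then $m^n_{j\to i}=\sigma$.
\end{lemma}

\begin{proof}
Let $s$ be the sum, which is an integer. Subtracting $\sum_k M^{n-1}_{k\to j}(1)$ from both $M^n_{j\to i}(-1)$ and $M^n_{j\to i}(1)$ gives
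\[
m^n_{j\to i}=\min\{s,1\}-\min\{s+1,0\}=\sign s.
\]
Hence all difference messages lie in $\{-1,0,1\}$, and the last statement follows.
\end{proof}

The main result is Theorem 6 of \cite{wang2017}, with $2N-1$ in place of $2N$.

\begin{theorem}\label{thm:main}
Let $\bfx_{\partial B}$ be one-run. Then every difference message $m^n_{j\to i}$ is constant for $n\ge 2N-1$, and $\hat o^n_i=o^*_i$ for all $i\in B$ and all $n\ge 2N-1$.
\end{theorem}

\section{Growth from the boundary}\label{sec:growth}

\begin{definition}[\textbf{Growth avoiding a site}]
For $i\in V$ and $\sigma=\pm1$, define sets $A_n=A_n^\sigma(i)$ by $A_0:=R^\sigma\setminus\{i\}$ and
\[
A_n:=A_{n-1}\cup\{k\in B\setminus\{i\} : k \text{ has at least two neighbors in } A_{n-1}\}.
\]
\end{definition}

These sets increase with $n$ and never contain $i$. The first two lemmas hold for any boundary configuration.

\begin{lemma}[\textbf{Outgoing messages}]\label{lem:messages}
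Every difference message from a site $k\in A_n$ to a site $l\notin A_n$ equals $\sigma$ at all times $t\ge n$.
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=0$, the sender is a boundary site of color $\sigma$. Let $n\ge1$. If $k\in A_{n-1}$, the induction hypothesis applies directly. Otherwise $k\in B\setminus A_{n-1}$ has two neighbors in $A_{n-1}$. Neither of them is $l$, and by the induction hypothesis both send $\sigma$ to $k$ from time $n-1$ on. Now apply Lemma \ref{lem:majority}.
\end{proof}

\begin{lemma}[\textbf{Recoloring}]\label{lem:recolor}
For any $\bfx_B$, giving the color $\sigma$ to all sites of $A_n\cap B$ does not increase $O(\bfx_B,\bfx_{\partial B})$.
\end{lemma}

\begin{proof}
Recolor the sites one at a time, in the order in which they joined, breaking ties arbitrarily. When its turn comes, a site already has two neighbors of color $\sigma$. If it changes color, at least two odd bonds disappear and at most two appear.
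\end{proof}

The one-run hypothesis is used only in the next lemma.

\begin{lemma}[\textbf{Three arcs}]\label{lem:arcs}
Let $\bfx_{\partial B}$ be one-run, let $j\in B$, and let $i\in\partial j$. Then $j\in A^\sigma_{2N-1}(i)$ for some $\sigma=\pm1$.
\end{lemma}

\begin{proof}
The \emph{southwest quadrant} at $k=(a,b)\in B$ is $\{0,\dots,a\}\times\{0,\dots,b\}$, and the other three quadrants at $k$ are defined likewise. Each contains one corner of $G$, at a distance $r\le 2N$ from $k$. We first observe:
\begin{quote}
$(*)$ If a quadrant at $k$ avoids $i$ and all its boundary sites have color $\sigma$, then $k\in A^\sigma_{r-1}(i)$.
\end{quote}
Indeed, each of the two neighbors of $k$ in the quadrant lies either in $\partial B$, and so in $A_0$, or in $B$, and so in $A_{r-2}$ by induction on $r$.

Now rotate the grid so that $j=(a,b)$ and $i=(a+1,b)$. The sites $(a,N+1)$, $(0,b)$ and $(a,0)$ cut the cycle $\partial B$ into three edge-disjoint arcs; see Figure \ref{fig:arcs}. The cycle has at most two odd bonds, so one of the arcs has a single color $\sigma$, endpoints included.

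If this is the northwest or southwest arc, then $(*)$ applied to the corresponding quadrant at $j$ gives $j\in A_{2N-1}$.

If it is the eastern arc, then $(a,b+1)\in A_{2N-2}$. For $b=N$ this site is in $A_0$, and for $b<N$ we apply $(*)$ to its northeast quadrant, which avoids $i$ and has $r=(N+1-a)+(N-b)\le 2N-1$. By reflection, $(a,b-1)\in A_{2N-2}$ as well. Hence $j\in A_{2N-1}$.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.55]
\begin{scope}
  \fill[black!15] (0,3) rectangle (3,6);
  \draw[black!35] (0,0) grid (6,6);
  \draw[thick,dashed] (3,6)--(3,0) (0,3)--(3,3);
  \draw[line width=2.2pt] (3,6)--(0,6)--(0,3);
  \fill (3,6) circle (0.18); \fill (0,3) circle (0.18); \fill (3,0) circle (0.18);
  \fill (3,3) circle (0.13);
  \draw[fill=white] (4,3) circle (0.15);
  \node at (2.6,2.5) {$j$}; \node at (4.4,2.55) {$i$};
\end{scope}
\begin{scope}[xshift=9cm]
  \fill[black!15] (3,4) rectangle (6,6);
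  \fill[black!15] (3,0) rectangle (6,2);
  \draw[black!35] (0,0) grid (6,6);
  \draw[thick,dashed] (3,6)--(3,0) (0,3)--(3,3);
  \draw[line width=2.2pt] (3,6)--(6,6)--(6,0)--(3,0);
  \fill (3,6) circle (0.18); \fill (0,3) circle (0.18); \fill (3,0) circle (0.18);
  \fill (3,3) circle (0.13);
  \draw[fill=white] (4,3) circle (0.15);
  \node at (2.6,2.5) {$j$}; \node at (4.4,2.55) {$i$};
\end{scope}
\end{tikzpicture}
\caption{The dashed rays cut the boundary into three arcs. The bold arc has a single color, which fills the shaded quadrants and reaches $j$ while avoiding $i$.}\label{fig:arcs}
\end{figure}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\emph{Convergence.} For each message $j\to i$ there is a color $\mu_{j\to i}=\pm1$ such that
\begin{equation}\label{eq:reached}
j\in A^{\mu_{j\to i}}_{2N-1}(i).
\end{equation}
This is Lemma \ref{lem:arcs} if $j\in B$, and it holds with $\mu_{j\to i}=x_j$ if $j\in\partial B$. The set in (\ref{eq:reached}) does not contain $i$, so Lemma \ref{lem:messages} gives $m^n_{j\to i}=\mu_{j\to i}$ for all $n\ge 2N-1$.

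\medskip
\noindent\emph{Correctness.} Fix $i\in B$, $n\ge 2N-1$ and $\sigma=\pm1$. Take a configuration with $x_i=-\sigma$ that attains $O_i^*(-\sigma)$, and give the color $\sigma$ to all of $A^\sigma_{2N-1}(i)$. This leaves $x_i$ unchanged and, by Lemma \ref{lem:recolor}, does not increase the number of odd bonds. By (\ref{eq:reached}), every neighbor $j$ of $i$ with $\mu_{j\to i}=\sigma$ now has color $\sigma$.

Next flip $i$ to $\sigma$. This removes an odd bond for each neighbor with $\mu_{j\to i}=\sigma$, and creates at most one for each neighbor with $\mu_{j\to i}=-\sigma$. Therefore
\[
O_i^*(\sigma)\;\le\;O_i^*(-\sigma)-\sigma\sum_{j\in\partial i}\mu_{j\to i}\;=\;O_i^*(-\sigma)-\sigma\,\hat o_i^n.
\]
For $\sigma=1$ this says $\hat o_i^n\le o_i^*$, and for $\sigma=-1$ it says $o_i^*\le\hat o_i^n$. \qed

\begin{remarks}
The single-colored arc in Lemma \ref{lem:arcs} contains two of the three cut sites. So for $j\in B$, the limit $\mu_{j\to i}$ is the majority color of the three boundary sites seen from $j$ in the directions other than that of $i$. Also, the proof applies unchanged to any initial difference messages in $\{-1,0,1\}$ from the sites of $B$, and to an $N_1\times N_2$ block with $N_1+N_2$ in place of $2N$.
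\end{remarks}

\end{document}
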